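# A Short Proof for Diversity Maximization Under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A website that groups documents into $k$ clusters has to pick $p$ representatives for each of them. Abbassi, Mirrokni and Thakur require the representatives of each cluster to be independent in a matroid, and maximize the sum of metric distances over all pairs of the $kp$ choices. Their main theorem says that single-swap local search is a $1/2$-approximation. We give a short proof of this theorem. After the exchange property of matroids, which we also prove, it consists of *one triangle inequality at three random positions*. It needs neither the Latin squares of the original proof nor the case analysis of Borodin et al. The guarantee holds from every starting solution when $kp\ge 3$. For $kp=2$ it requires a suitable start, and we show that it fails otherwise. Under the same conditions, the proof gives the tight ratio $1/(2\sigma)$ for this algorithm when the triangle inequality holds only up to a factor $\sigma\ge1$.

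## 1. INTRODUCTION

A news or shopping site can display only a few items from each cluster of related documents, and those few should not all look alike. The model of Abbassi, Mirrokni and Thakur [2] expresses this in two ways:

- The *objective* is the sum of pairwise distances among the displayed items. With a single cluster and no further constraint, this is the maximum dispersion problem [8, 9].
- The *constraint* is that the items displayed for each cluster are independent in a matroid. For example, no two of them may come from the same publisher.

The natural algorithm replaces one representative at a time for as long as the objective grows. Theorem 3.1 of [2] states that it reaches half of the optimum. Our purpose is to simplify the proof.

### 1.1 Our Contributions

**A short proof.** Line up a local optimum $l_1,\dots,l_n$ and an optimum $o_1,\dots,o_n$, where $n=kp\ge3$, so that each $l_a$ may be replaced by $o_a$. Let $\ell$ be the metric. For three distinct random positions $a,b,c$,

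$$\mathbb E\,\ell(o_a,o_b)\;\le\;2\,\mathbb E\,\ell(o_a,l_c)\;\le\;2\,\mathbb E\,\ell(l_a,l_c).$$

The first step is the triangle inequality and the second is local optimality. Section 3 gives the details, including a proof that the two solutions can be lined up. The only outside result used is Hall's marriage theorem. The matroid is arbitrary, and the clusters may overlap. A document chosen for two clusters counts twice, as in the algorithm and proof of [2].

**The case of two representatives.** The theorem of [2] is stated without a restriction on $kp$. For $kp=2$ a local optimum can be only a third of the optimum. Starting from a farthest pair, as [2] does in its running-time analysis and [3] does throughout, repairs this case.

**Relaxed triangle inequality.** The proof applies the triangle inequality only once. If that inequality holds up to a factor $\sigma\ge1$, the ratio therefore becomes $1/(2\sigma)$, again for $kp\ge3$ or from a farthest-pair start. For the pure dispersion objective, this improves the ratios $1/(2\sigma^2)$ of [1] and $\Omega(\sigma^{-3/2})$ of [6]. Both of those papers also treat more general objectives.

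**Organization.** Section 2 defines the problem. Section 3 proves the theorem and then discusses running time and tightness. Section 3.1 considers variants of the model.

### 1.2 More Related Work

**Earlier proofs.** The proof in [2] lines up all $n$ positions, as we do. For each pair of positions it then selects a third one from a Latin square with a prescribed diagonal, whose existence it cites. Its swap inequality also includes the distance between the entering and leaving documents, which local optimality does not justify. That slip can be repaired by omitting the diagonal terms.

The simplest earlier proof we know is due to Borodin, Jain, Lee and Ye [3], who independently analyzed the single-cluster problem with an added submodular term. They split the local optimum $S$ and the optimum $O$ into $S\cap O$, $S\setminus O$ and $O\setminus S$. Their Lemma 6 sums the triangle inequality over triples of the $t=|O\setminus S|$ exchanged pairs, which requires $t\ge3$. Their Lemma 7 then accounts for the distances involving $S\cap O$. The cases $t=2$ and $t\le1$ need separate arguments. The split and the cases remain when the submodular term is zero.

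**What is borrowed and what is new.** Averaging over triples is the idea of [3, Lemma 6], and a similar averaging appears in Ravi, Rosenkrantz and Tayi [9]. Keeping the common elements in the sum is done in [2], and by Cevallos, Eisenbrand and Zenklusen [5] for distances of negative type. Our contribution is to take the triples from *all* positions, including those where the two solutions agree. This removes the Latin square, the three-way split, the step that reassembles the parts, and the cases on $t$. The case $t=2$ is exactly where [1] loses its second factor of $\sigma$.

**Other models.** Zhang and Gionis [12] count only distances inside clusters. Zadicario and Milo [11] study local search for max-sum diversification under differential privacy.

## 2. PRELIMINARIES

**Documents and distances.** Let $D$ be a finite set of documents. The distance $\ell:D\times D\to\mathbb R_{\ge0}$ is symmetric, has $\ell(x,x)=0$, and satisfies $\ell(x,y)\le\ell(x,z)+\ell(z,y)$ for all $x,y,z$.

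**Matroids.** A matroid $\mathcal M$ on $D$ is given by a nonempty family of *independent* sets that is closed under taking subsets and satisfies the *augmentation* axiom: if $A$ and $B$ are independent and $|A|<|B|$, then $A$ can be extended by elements of $B$ to an independent set of size $|B|$. A *$p$-set* is a set of size $p$. We write $I-x+y$ for $(I\setminus\{x\})\cup\{y\}$.

**Clustered diversity maximization.** We are given possibly overlapping clusters $C_1,\dots,C_k\subseteq D$ and an integer $p\ge1$. A *solution* is a tuple $R=(R_1,\dots,R_k)$ in which each $R_i\subseteq C_i$ is an independent $p$-set. We assume that a solution exists. Put $n=kp$, and list the members of $R_1,\dots,R_k$ one cluster after another as $r_1,\dots,r_n$. We call the indices *positions*. The goal is to maximize

$$g(R)=\sum_{a=1}^n\ \sum_{c\ne a}\ell(r_a,r_c),$$

and OPT denotes the maximum value. A *farthest-pair start* is a solution that maximizes $\max_{a,c}\ell(r_a,r_c)$.

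**Hall's theorem [7].** A finite bipartite graph with sides $I,J$ of equal size has a perfect matching if every $X\subseteq I$ has at least $|X|$ neighbors.

## 3. LOCAL SEARCH UNDER MATROID CONSTRAINTS

A *swap* replaces some $x\in R_i$ by some $y\in C_i\setminus R_i$ such that $R_i-x+y$ is independent. The algorithm of [2] has a parameter $\epsilon\ge0$, and we call it *exact* when $\epsilon=0$.

> **Local search**
>
> **Input:** the clusters, $p$, $\mathcal M$, $\ell$, and a starting solution $R$.
>
> **While** some swap turns $R$ into $R'$ with $g(R')>(1+\epsilon/n)\,g(R)$, set $R:=R'$.
>
> **Output:** $R$.

The algorithm stops because $g$ increases and there are finitely many solutions.

**Approximation factor.** As in [2], we analyze the exact algorithm first.

**THEOREM 3.1.** *If $kp\ge3$, exact local search from any starting solution returns a solution $L$ with $g(L)\ge\frac12\mathrm{OPT}$. If $kp\le2$, the same holds from a farthest-pair start.*

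PROOF. For $n\le2$ a farthest-pair start is already optimal, so assume $n\ge3$. Let $O$ be an optimal solution. We line up $L$ and $O$ using Brualdi's exchange property, which is proved below.

**PROPOSITION 3.2 ([4]).** *For independent $p$-sets $I$ and $J$, there is a bijection $\pi:I\to J$ such that $I-x+\pi(x)$ is an independent $p$-set for every $x\in I$.*

Apply this to $L_i$ and $O_i$ in each cluster. List $L$ as $l_1,\dots,l_n$, and let $o_a$ be the partner of $l_a$ in its cluster, so that $o_1,\dots,o_n$ lists $O$. Replacing $l_a$ by $o_a$ either is a swap or changes nothing, so it does not increase $g$. Only the distances involving position $a$ are affected. Hence, for every $a$,

$$\sum_{c\ne a}\ell(o_a,l_c)\;\le\;\sum_{c\ne a}\ell(l_a,l_c).\tag{1}$$

Now draw an ordered triple $(a,b,c)$ of distinct positions uniformly at random. Each of $(a,b)$, $(a,c)$ and $(b,c)$ is a uniformly random ordered pair of distinct positions. By the triangle inequality and then (1),

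$$\mathbb E\,\ell(o_a,o_b)\;\le\;\mathbb E\big[\ell(o_a,l_c)+\ell(o_b,l_c)\big]\;=\;2\,\mathbb E\,\ell(o_a,l_c)\;\le\;2\,\mathbb E\,\ell(l_a,l_c).\tag{2}$$

Multiplying by $n(n-1)$ gives $g(O)\le2g(L)$. □

The exchange property follows from a matching argument, which is the standard route to it (see [10]).

PROOF OF PROPOSITION 3.2. Join $x\in I$ to $y\in J$ when $I-x+y$ is an independent $p$-set. Fix $X\subseteq I$, and extend $I\setminus X$ to an independent $p$-set by adding $|X|$ elements of $J$. For each added element $y$, extend the independent set $(I\setminus X)\cup\{y\}$ to size $p$ by elements of $I$. The result is $I-x+y$ for some $x\in X$ (with $x=y$ if $y\in X$). So all $|X|$ added elements are neighbors of $X$, and Hall's theorem gives the bijection. □

This completes the proof of the theorem. The rest of the paper records consequences and limits of the result.

**Running time.** A positive $\epsilon$ bounds the number of swaps at a small cost in the ratio.

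**COROLLARY 3.3.** *Let $0<\epsilon\le1$. If $kp\ge3$, or if the start is a farthest-pair start, local search returns $L$ with $g(L)\ge\mathrm{OPT}/(2+\epsilon)$. From a farthest-pair start it makes $O(\frac n\epsilon\log n)$ swaps.*

PROOF. Again a farthest-pair start is optimal for $n\le2$, so assume $n\ge3$. Replacing $l_a$ by $o_a$ changes $g$ by twice the difference between the two sides of (1). Thus (1) holds with $\epsilon g(L)/(2n)$ added on the right. After summing over $a$, the last step of (2) holds with an extra factor $1+\epsilon/2$. This gives $g(O)\le(2+\epsilon)g(L)$.

Let $\Delta$ be the largest distance within a farthest-pair start. That start has value at least $2\Delta$, while $\mathrm{OPT}\le n(n-1)\Delta$. If $\Delta=0$, no swap is made. Otherwise the number $T$ of swaps satisfies $(1+\epsilon/n)^T\le n^2$. □

Given an independence oracle, a farthest-pair start can be found in polynomial time. Try every way of assigning two documents to two positions, subject to cluster membership and independence, and keep the farthest pair. Then complete each cluster by augmentation.

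**Tightness.** The ratio $1/(2+\epsilon)$ for an arbitrary start is attained for all $kp\ge3$ and $\epsilon\ge0$. Take $2n$ distinct documents $l_a,o_a$, let $C_i=L_i\cup O_i$, and let every set be independent. Set the distance to $1$ between two $l$'s, to $1+\epsilon/2$ between an $l$ and an $o$, and to $2+\epsilon$ between two $o$'s. This is a metric. Every swap from $L$ gains exactly $(n-1)\epsilon=\frac\epsilon n g(L)$, so the algorithm stops at $L$, although $g(O)=(2+\epsilon)g(L)$. In particular, to obtain the ratio $\frac12-\frac\epsilon n$ mentioned in [2], one should run the algorithm with $\epsilon/n$ in place of $\epsilon$.

The condition on the start for $kp=2$ cannot be dropped. On the real line, take $p=1$, $C_1=\{0,2\}$ and $C_2=\{1,3\}$. The solution $(2,1)$ has distance $1$, and so do its two neighbors $(0,1)$ and $(2,3)$. The optimum $(0,3)$ has distance $3$.

### 3.1 Variants of the Model

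**Relaxed triangle inequality.** Keep the other assumptions on $\ell$, but require only that $\ell(x,y)\le\sigma\,(\ell(x,z)+\ell(z,y))$ for all $x,y,z$, where $\sigma\ge1$.

**COROLLARY 3.4.** *For such distances, Theorem 3.1 and Corollary 3.3 hold with the ratios $1/(2\sigma)$ and $1/((2+\epsilon)\sigma)$. Both ratios are tight for an arbitrary start when $kp\ge3$.*

PROOF. The triangle inequality was used only in the first step of (2), which now costs a factor $\sigma$. For tightness, change the distance between two $o$'s in the example above to $(2+\epsilon)\sigma$. □

**Counting each document once.** Section 2 of [2] writes the objective as the sum of distances within the set $\bigcup_iR_i$. This equals $g$ when the clusters are disjoint. When they overlap, swaps inside clusters do not achieve $1/2$ for this objective. On the line, take $p=1$ and clusters $\{0,2\}$, $\{0,1\}$, $\{1\}$. No swap improves $(0,1,1)$ under either objective, but its union has a quarter of the diversity of the union of $(2,0,1)$.

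The ratio $1/2$ is recovered by searching in a different matroid. By the matroid union theorem [10, Chapter 42], the sets $\bigcup_iI_i$, with each $I_i\subseteq C_i$ independent and of size at most $p$, are the independent sets of a matroid $\mathcal M'$. The union of any solution lies in a base of $\mathcal M'$. By augmentation, every base is the union of a solution. It therefore suffices to apply Theorem 3.1 to $\mathcal M'$, with the single cluster $D$ and with $p$ replaced by the rank of $\mathcal M'$.

**A global matroid constraint.** Maximum dispersion under a matroid constraint is the case $k=1$, $C_1=D$, with $p$ equal to the rank, so Theorem 3.1 covers it. A remark in [2, Section 3.1] extends the guarantee to arbitrary clusters with $\bigcup_iR_i$ required to be independent. That extension does not hold for single swaps. Take $k\ge2$, $p=1$ and $C_a=\{l_a,o_a\}$, and allow at most one document from each pair $\{l_a,o_{a+1}\}$, with indices modulo $k$. No swap from $(l_1,\dots,l_k)$ is feasible, however much more diverse the feasible solution $(o_1,\dots,o_k)$ may be.

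## 4. CONCLUSION

With at least three representatives in total, the $1/2$ guarantee of local search follows from the exchange property and one averaged triangle inequality. Positions where the local and global optima agree need no separate treatment. Including them in the average shortens the proof, and it also gives the tight dependence of this algorithm on $\sigma$ under a relaxed triangle inequality.
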